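# When Does the PHASE Loss Recover the Surface? Optimal Reconstruction and a Sharp Threshold for the Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit neural representations are routinely trained on point clouds without normals, but the losses in use come with no proof that their minimizers recover the sampled surface. We give such a proof for the PHASE loss of Lipman (2021). On a sufficiently dense net of a closed $C^2$ hypersurface, the loss has exactly two global minimizers, which differ by sign. Their zero set is isotopic to the surface and attains the minimax Hausdorff rate, and their log transform approximates the signed distance uniformly. We then show that for random samples the sign appears through a sharp transition. Above a critical sampling density the minimizers converge to a smoothed signed distance, and below it to a smoothed unsigned distance. The critical density depends only on the dimension. In $\mathbb R^3$ it is reached before the reconstruction balls cover 70% of the surface.

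## 1 Introduction

An *implicit neural representation* (INR) stores a hypersurface $S\subset\mathbb R^d$ as the zero set of a network, ideally one that computes the signed distance function (SDF) of $S$. When the input is a point cloud without normals, training has to discover which side of $S$ is the inside.

A loss built from pointwise values of $|u|$ and $|\nabla u|$ cannot do this, because it gives $u$ and $|u|$ the same value. The sign then comes from the initialization or from a separate labeling step. The PHASE loss (Lipman, 2021) is different: it penalizes *averages* of $u$ over small balls around the data.

For fixed data, Lipman showed that its minimizers tend to a least-perimeter surface bisecting these balls. That surface need not resemble $S$. If the $n$ balls have radius $r$ and are disjoint, a union of half-balls satisfies all constraints with perimeter $O(nr^{d-1})$. Convergence of the log transform to an SDF was left open. Wang et al. (2025) later observed that PHASE sometimes collapses to an unsigned distance.

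This paper determines when minimizing PHASE returns the true surface and its SDF. We work in the regime of the original experiments, where the balls are small compared with the width of the transition layer. There, signed and unsigned solutions have the same energy to leading order, and the next order decides between them.

We prove four properties:

- *(i) Uniqueness.* On a dense net the global minimizer is unique up to sign, and stable.
- *(ii) Optimal reconstruction.* Its zero set has the correct isotopy type and the minimax accuracy.
- *(iii) Signed distance.* Its log transform converges uniformly to the SDF of $S$, with a rate.
- *(iv) Sharp threshold.* For $n$ uniform random points, the sign is recovered when $nr^{d-1}/|S|$ exceeds a universal constant, and is lost when it falls below it.

## 2 Preliminaries

We write $m=d-1$ and $a_\pm=\max(\pm a,0)$. The function $\phi_r$ is the indicator of $B(0,r)$ normalized to have integral one, and $\phi=\phi_1$. Let $\xi,\xi'$ be independent copies of the last coordinate of a uniform point in the unit ball, and set
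$$\beta=\mathbb E|\xi|,\qquad \alpha=\tfrac12\,\mathbb E|\xi-\xi'|.$$

### 2.1 Surfaces and samples

The container $\Omega$ is an open box. The surface $S\subset\Omega$ is the $C^2$ boundary of a bounded open set, and need not be connected. We choose the unit of length so that the reach of $S$ and its distance from $\partial\Omega$ are at least $1$.

We denote by $d_S$ the signed distance (negative inside), by $\mathbf n$ the outer normal, by $\pi$ the nearest point projection, by $\mathcal H$ the area measure on $S$, and by $|S|$ the total area.

A finite set $\mathcal X$ is a *$(\delta,\sigma)$-sample* if its points are $\delta/2$-separated, they lie within $\sigma$ of $S$, and every point of $S$ lies within $\delta$ of $\mathcal X$.

### 2.2 Elliptic equations

We write $\|u\|^2=\int_\Omega|\nabla u|^2+u^2$, and $\|\cdot\|_*$ for the dual norm. For $d\ge3$, $\|\cdot\|_{-1}$ is the norm dual to $\|\nabla v\|_{L^2(\mathbb R^d)}$. Equations involving $A=-\Delta+1$ are meant weakly, with the Neumann condition on $\partial\Omega$. Repeated even reflection extends their solutions to $\mathbb R^d$. We use the maximum principle, Hopf's lemma, and the standard interior and boundary regularity estimates (Gilbarg & Trudinger, 2001).

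### 2.3 Two inequalities on a line

**Lemma 1.** *For $H^1$ functions $p,v$ of one variable and $a,c,\rho>0$,*
$$\int_{-a}^a(|p|-c|z|)_+\,dz\le C(c)\Big(p(0)^2+a\int_{-a}^a p'^2\Big),\tag{1}$$
$$\frac23\int_{-\rho}^{\rho}(v'-\operatorname{sign}z)^2dz-4v(0)\ge\beta\rho-4\,\mathbb E\,v(\rho\xi).\tag{2}$$

*Proof.* Inequality (1) follows from $|p(z)|\le|p(0)|+c|z|/2+(2c)^{-1}\int p'^2$.

For (2), let $f=v'-\operatorname{sign}z$ and $\Psi(z)=\mathbb P(\rho\xi>|z|)\le\frac12$. Then $\int\Psi=\beta\rho$ and
$$\mathbb Ev(\rho\xi)-v(0)=\beta\rho+\int f\,\Psi\operatorname{sign}z.$$
Now use $4|f|\Psi\le\frac23f^2+6\Psi^2\le\frac23f^2+3\Psi$. ∎

## 3 Method

Let $\mathcal X=\{x_1,\dots,x_n\}$ and $B_i=B(x_i,r)$, and let $\bar u_i$ be the mean of $u$ over $B_i$. Write $h=\sqrt\epsilon$ for the width of the transition layer. The PHASE loss and the log transform are
$$\mathcal F(u)=\int_\Omega h^2|\nabla u|^2+(1-|u|)^2\;+\;\frac\lambda n\sum_i|\bar u_i|,\qquad w=-h\operatorname{sign}(u)\log(1-|u|).$$
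We minimize over $H^1(\Omega)$, where minimizers exist by the direct method. No normals, labels or boundary values are supplied.

### 3.1 Recovery of the surface and its signed distance

**Theorem 1.** *For each $d\ge2$ there is $N_0$ such that every $N\ge N_0$ admits constants $c_0,C>0$, depending only on $d$ and $N$, with the following property. Let $\mathcal X$ be a $(\delta,\sigma)$-sample of $S$, and suppose*
$$r=N\delta,\qquad \sigma\le c_0r,\qquad r\le c_0h,\qquad h\le c_0,\qquad\lambda\ge C|S|h.$$
*Put $\eta=h+\sigma/r$. Then:*

*(i) $\mathcal F$ has exactly two global minimizers $\pm\hat u$. All their ball averages vanish, and every $u\in H^1(\Omega)$ satisfies*
$$\mathcal F(u)-\mathcal F(\hat u)\ge\frac1C\min\Big\{rh^m,\ \min_\pm\int_\Omega h^2|\nabla(u\mp\hat u)|^2+(u\mp\hat u)^2\Big\}.$$

*(ii) The whole zero set $\hat S$ of $\hat u$ is a $C^1$ normal graph over $S$ of height at most $C(\sigma+rh)$. In particular it is isotopic to $S$. The function $\hat u$ is negative inside $\hat S$ and positive outside.*

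*(iii) We have $|\hat u|<1$, and the log transform satisfies*
$$|\hat w-d_S|\le Ch\log(2+|d_S|/h)\quad\text{on }\Omega.$$
*On the band $|d_S|\le h$ it also satisfies $|\hat w-d_S|\le C(\sigma+rh+h|d_S|)$ and $|\nabla\hat w-\nabla d_S|\le C\eta\log(1/\eta)$.*

The condition on $\lambda$ is necessary up to its constant. Indeed, $u\equiv1$ has loss $\lambda$, while $\hat u$ has loss of order $|S|h$.

**Corollary 1.** *Draw $n$ independent points from a density bounded below on $S$. Let $\delta$ be a sufficiently large multiple of $(\log n/n)^{1/m}$, and keep a maximal $\delta/2$-separated subset. Take $r=N_0\delta$, $h=r/c_0$ and $\lambda\ge C|S|h$. For large $n$, with probability at least $1-1/n$, the zero set of the minimizer is isotopic to $S$ and lies within Hausdorff distance $O((\log n/n)^{2/m})$ of it.*

*Proof.* A union bound over a $\delta/4$-net shows that the points are $\delta/2$-dense with this probability. The subset is then a $(\delta,0)$-sample, and Theorem 1 applies. ∎

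This is the minimax rate over manifolds whose reach is bounded below (Kim & Zhou, 2015; see Theorem 6 of Aamari & Levrard, 2018).

**Intuition and proof idea.** Dilating space by $1/h$ and dividing the loss by $h^d$ turns it into
$$E(u)+\Lambda\sum_i|\bar u_i|,\qquad E(u)=\|u\|^2-2\int_\Omega|u|+|\Omega|,\qquad\Lambda=\frac{\lambda}{nh^d}.\tag{3}$$
The balls now have radius $\rho=r/h$. Near $S$, a function of low energy looks like $\pm d_S$ or like $\pm|d_S|$. The first already has almost zero ball averages. The second must be pushed through zero to achieve them, and by (2) this costs at least about $\beta\rho$ per unit area.

We construct an exact critical point $\hat u$ of the first kind and expand the energy of an arbitrary competitor around $|\hat u|$. We then sum the resulting gains over unit cells along $S$. The proof is in Section 6.

### 3.2 A sharp threshold for the sign

Theorem 1 asks the balls to overlap heavily. For random samples we can identify exactly how much overlap is needed.

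Let $U$ solve $-h^2\Delta U+U=1$ in $\Omega\setminus S$, with $U=0$ on $S$ and the Neumann condition on $\partial\Omega$. Its log transform is a smoothed *unsigned* distance. For small $h$ it differs from $|d_S|$ by at most $Ch\log(2+|d_S|/h)$; see Section 6.3.

**Theorem 2.** *For each $d\ge3$ there is a constant $\tau_c\in(0,\infty)$, depending only on $d$, with the following property. Fix $S$, $\Omega$, any $h>0$, and a positive $\tau\ne\tau_c$. Let $\mathcal X$ consist of $n$ independent uniform points of $S$, and choose $r$ by*
$$nr^{d-1}=\tau|S|.$$
*For every sufficiently large fixed $\lambda$, the global minimizers $u_n$ satisfy, up to a global sign,*
$$u_n\longrightarrow\begin{cases}\operatorname{sign}(d_S)\,U&\text{if }\tau>\tau_c,\\ U&\text{if }\tau<\tau_c,\end{cases}$$
*in probability in $H^1(\Omega)$ as $n\to\infty$. The functions and their log transforms also converge locally uniformly on $\overline\Omega\setminus S$. For $d=3$ we have $\tau_c\le 7/(6\pi)$.*

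For $d=3$, the number $\pi\tau$ is the limiting mean number of balls containing a given point of $S$. At $\pi\tau=7/6$, a fraction $e^{-7/6}\approx0.31$ of $S$ is still uncovered. Below the threshold, the sign is lost for every large fixed weight $\lambda$.

**Intuition and proof idea.** To leading order the minimizers are the functions $sU$, where $s=\pm1$ is chosen freely on each component of $\Omega\setminus S$. Let $g_\pm>0$ be the slopes of $U$ on the two sides of $S$, and $s_\pm$ the signs there. In the units of (3), and for large $\lambda$, the next term of the energy is
$$\rho\,\big(\alpha-J(\tau)\big)\int_S(s_+g_++s_-g_-)^2 .$$
Here $\alpha$ is the cost of pushing a fold through zero, and $J(\tau)$ is the energy saved by slipping between the sample points. The function $J$ is the least variance of a quadrature rule on Poisson points, and it is strictly decreasing. When $J(\tau)<\alpha$, opposite signs win. When $J(\tau)>\alpha$, equal signs win. The proof is in Sections 7 and 8.

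## 4 Previous work

The loss, the log transform, and the $\Gamma$-limit for fixed data are due to Lipman (2021), who builds on Modica (1987) and Varadhan (1967). SAL (Atzmon & Lipman, 2020) and IGR (Gropp et al., 2020) rely on initialization for the sign. HotSpot (Wang et al., 2025) bounds the distance error of a screened Poisson solution with a prescribed boundary set. ViscoReg (Krishnan & Duraiswami, 2025) bounds the error by the training loss inside the true surface, assuming a nonvanishing gradient. Weidemaier et al. (2025; 2026) prove that their losses have minimizers. Feng et al. (2026) point out that Hopf–Cole distances snap to the samples as the screening length vanishes. Theorem 1 shows that PHASE avoids this when the screening length stays above the sample spacing. To our knowledge, no earlier result identifies the global minimizers of an INR loss on unoriented samples with the true surface, or proves a threshold for the sign.

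Guarantees are well known for algorithms designed to have them. Examples are Voronoi filtering (Amenta & Bern, 1999), moving least squares with normals (Kolluri, 2008), local implicit functions (Cheng & Chiu, 2019), and minimal simplicial chains (Attali & Lieutier, 2022). Aamari & Levrard (2018) reach the minimax rate with a Delaunay complex, and the thinning step in Corollary 1 follows theirs.

Several tools are borrowed. The blow-up proof of Lemma 2 follows the compactness method of Avellaneda & Lin (1987). Effective conditions for thin layers of obstacles appear in work on Faraday cages (Chapman et al., 2015) and random coatings (Boucart et al., 2025), where the problems are linear. Cutting a Coulomb energy into boxes is in the spirit of Sandier & Serfaty (2012). Optimal reweighting of random nodes is studied by Ehler et al. (2019).

## 5 Conclusions

The ball averages in PHASE are enough to determine the inside of a shape. With sufficient overlap, the minimizer is unique up to sign, topologically correct and statistically optimal. For random samples, the required overlap is a universal constant.

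The results concern the loss with exact integrals and without the optional gradient terms. The inequality in Theorem 1(i) applies to any network of nearly minimal loss, but for such a network it gives only $H^1$ closeness. We do not show that gradient descent reaches the minimum. That question, the exact value of $\tau_c$, and the behavior at $\tau=\tau_c$ remain open.

## 6 Recovery from a net

We prove Theorem 1 in the units of (3). The reach is now at least $1/h$, and the points lie within $\rho\eta$ of $S$. All balls lie in the layer $\mathcal N=\{|d_S|\le2\rho\}$.

Constants $c,C$ depend only on $d$ and $N$, while $C_d$ depends only on $d$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $c_0\to0$, with $d$ and $N$ fixed. Separation gives $n\le C|S|r^{-m}$ in the original units. The hypothesis on $\lambda$ therefore lets us assume that $\Lambda/\rho^m$ exceeds any given constant. Let
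$$H_{\mathcal X}=\{u\in H^1(\Omega):\bar u_i=0\text{ for all }i\}.$$

Fix a smooth cutoff $0\le\zeta\le1$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Set
$$\chi^*=\operatorname{sign}d_S,\qquad u^*=\chi^*\big(1-\zeta(h|d_S|)e^{-|d_S|}\big).$$
Since $|\nabla^2d_S|\le Ch$ where $|d_S|\le1/(2h)$, we have
$$|Au^*-\chi^*|\le Ch,\qquad|\bar u^*_i|\le C\rho\eta,\qquad1-e^{-|d_S|}\le|u^*|\le\min(1,|d_S|).\tag{4}$$
The middle bound holds because the profile is odd and, on $B_i$, $d_S$ is within $C\rho\eta$ of a linear function of $x-x_i$.

### 6.1 A uniform linear estimate

**Lemma 2.** *Let $Av=f+f'+Q$, where $f$ is bounded, $|f'|\le2\cdot\mathbf 1_{\{|d_S|\le t\}}$ with $0\le t\le\rho$, and $Q=\sum a_i\mathbf 1_{B_i}$. Put*
$$b=\max_i|\bar v_i|+\rho\|f\|_\infty+\rho t.$$
*If $c_0$ is small, then*
$$|v|\le Cb+2\|f\|_\infty|u^*|,\qquad|a_i|\le Cb/\rho^2,\qquad|\nabla v|\le Cb/\rho+Ct\log(2\rho/t).$$

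*Proof.* **Test functions.** There are smooth $\psi_i$, supported in $B(x_i,2\rho)$, with $|\nabla^k\psi_i|\le C\rho^{-k}$ for $k\le2$ and with mean $\delta_{ij}$ over $B_j$.

To construct them, note that only boundedly many spheres $\partial B_j$, $j\neq i$, come near $\partial B_i$. By separation, the $c\rho$-neighborhood of each covers a fraction of $\partial B_i$ that tends to zero with $c$. So some ball of radius $c\rho$ centered on $\partial B_i$ meets no other sphere. In it, place two bumps with opposite integrals, one on each side of $\partial B_i$.

**Reduction.** Let $M=\max_{\mathcal N}|v|$. Since $A|u^*|\ge\frac12$ off $S$, the maximum principle gives $|v|\le M+2\|f\|_\infty|u^*|$. Testing the equation with $\psi_i$ then gives $\rho^2|a_i|\le C(M+b)$. The first two claims thus reduce to $M\le Cb$.

Suppose this fails along a sequence with $c_0\to0$ and $b/M\to0$. Dilate $v/M$ by $1/\rho$ about the projection of a point where $M$ is attained. On bounded sets, the Newtonian potentials of the rescaled $f$ and $f'$ are $O(b/M)$, and the other terms of the Laplacian are bounded. A subsequence therefore converges locally uniformly to a nonzero bounded function, again called $v$, with
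$$-\Delta v=\sum a_i\mathbf 1_{B_i}\ \text{ in }\mathbb R^d,\qquad\bar v_i=0.$$
Here the $B_i$ are unit balls whose centers are $1/N$-dense and $1/(2N)$-separated in a hyperplane $P\ni0$.

**Liouville theorem.** We show that such a $v$ vanishes. Testing with $\psi_i$ bounds $|a_i|$ by both $C\|v\|_{L^2(2B_i)}$ and $C\|\nabla v\|_{L^2(2B_i)}$. Let $\zeta$ now be a cutoff at a large scale $R$. Since $\bar v_i=0$,
$$\Big|\int_{B_i}\zeta^2v\Big|\le\frac CR\Big(\min_{2B_i}\zeta+\frac1R\Big)\|v\|_{L^2(B_i)}.$$
Test the equation with $\zeta^2v$. Use the gradient bound on $a_i$ for the term containing $\min\zeta$, and the other bound for the remaining term. Young's inequality gives
$$\int_{B(0,R/2)}|\nabla v|^2\le CR^{-2}\int_{B(0,R)}v^2.$$
The trace and Poincaré inequalities on the balls $B_i$ also give
$$\int_{P\cap B(0,R/4)}v^2\le C\int_{B(0,R/2)}|\nabla v|^2.$$

Let $\Phi(R)=R^{-d}\int_{B(0,R)}v^2$. As $R\to\infty$, the functions $v(R\,\cdot)/\Phi(R)^{1/2}$ are precompact in $L^2(B(0,\frac12))$. Each limit has $L^2$ norm at most one, is harmonic off $P$, and vanishes on $P\cap B(0,\frac14)$. It is therefore bounded by $C|x|$ on $B(0,\frac18)$.

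Hence there is a fixed $\theta<1$ with $\Phi(\theta R)\le\frac12\Phi(R)$ for all large $R$. As $\Phi$ is bounded, iteration gives $v=0$, a contradiction.

**Gradient.** On the ball $B$ about $x$ of radius $R=\min(1,\max(\rho,|d_S(x)|/2))$, use
$$|\nabla v(x)|\le \frac CR\sup_B|v|+C\int_B|\Delta v(y)|\,|x-y|^{1-d}dy.$$
The term $f'$ contributes at most $Ct\log(2\rho/t)$. All other terms contribute at most $Cb/\rho$. ∎

### 6.2 The candidate

Let $t=C_1\rho\eta$. Minimize $\|u\|^2-2\int\chi u$ over $u\in H_{\mathcal X}$ and over functions $|\chi|\le1$ that equal $\chi^*$ on $\{|d_S|>t\}$. A minimizing pair $(\hat u,\hat\chi)$ exists by weak compactness. It satisfies
$$A\hat u=\hat\chi+\hat Q,\qquad\hat Q=\sum\hat a_i\mathbf 1_{B_i}.$$
Apply Lemma 2 to $\hat u-u^*$, with $f=\chi^*-Au^*$ and $f'=\hat\chi-\chi^*$. By (4),
$$|\hat u-u^*|\le C(\rho\eta+\rho t+h|u^*|),\tag{5}$$
with $C$ independent of $C_1$. Choose $C_1$ large and then $c_0$ small. The right side is then at most $|u^*|/2$ on $\{|d_S|\ge t\}$, so $\hat u$ has sign $\chi^*$ there. The lemma also gives
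$$|\nabla\hat u-\nabla u^*|\le C\eta\log(1/\eta),\qquad|\hat a_i|\le C\eta/\rho.\tag{6}$$

Thus $\hat u\in C^1$ has positive normal derivative in $\{|d_S|\le3\}$. Its zero set $\hat S$ is a $C^1$ normal graph of height at most $t$. Optimality in $\chi$ now gives $\hat\chi=\operatorname{sign}\hat u$ almost everywhere.

Since $ht=C_1(rh+\sigma)$, this proves (ii) for $\hat u$. The band estimates in (iii) follow from (5), (6) and $\nabla\hat w=\nabla\hat u/(1-|\hat u|)$.

### 6.3 Distance functions

Let $V=1-|\hat u|$. Then $\frac14\le V\le1$ on $\{|d_S|\le1\}$, and $AV=0$ elsewhere. Extend $V$ by reflection. No reflected copy of $S$ is closer to a point $x\in\Omega$ than $S$ is. The maximum principle gives $0<V\le1$.

Suppose $D=|d_S(x)|>1$. On $B(x,D-1)$, compare $V$ with a multiple of the radial solution $y\mapsto\int_{|\omega|=1}e^{\omega\cdot(y-x)}d\omega$. This gives $V(x)\le CD^{m/2}e^{-D}$.

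For a lower bound, let $y_0\in S$ be nearest to $x$. The function $\frac14|y-y_0|^{-m}e^{-|y-y_0|}$ is a subsolution of $A$. Compare it with $V$ outside the reflected copies of $\{|d_S|\le1\}$. This gives $V(x)\ge\frac14D^{-m}e^{-D}$. Hence
$$\big|\log V+|d_S|\big|\le C\log(2+|d_S|).$$
The signs of $\hat u$ and $d_S$ agree for $|d_S|\ge t$, so (iii) follows.

The same argument applies to $V=1-U$, because (4) and the maximum principle give $\big|U-|u^*|\big|\le Ch$.

### 6.4 Global minimality

**Step 1: reduction to Lipschitz competitors.** Given $u_0\in H^1$, let $\chi=\operatorname{sign}u_0$, and let $u$ minimize $\|u\|^2-2\int\chi u$ over $H_{\mathcal X}$. Then $Au=\chi+\sum a_i\mathbf 1_{B_i}$, and Lemma 2 gives
$$|\nabla u|\le C,\qquad|u|\le C(\rho+|d_S|),\qquad|a_i||B_i|\le C\rho^m.\tag{7}$$
Expanding the quadratic functional about $u$ gives
$$E(u_0)\ge E(u)+\|u_0-u\|^2-C\rho^m\sum_i|(\overline{u_0})_i|.$$
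The penalty in (3) absorbs the last term. It therefore suffices to prove that every $u\in H_{\mathcal X}$ obeying the first two bounds in (7) satisfies
$$E(u)-E(\hat u)\ge c\min\big\{\rho,\ \min_\pm\|u\mp\hat u\|^2\big\}.\tag{8}$$

**Step 2: localization.** Put $\hat U=|\hat u|$, $e=|u|-\hat U$, and $g=|\nabla\hat u|=1+o(1)$ on $\hat S$. The distribution $A\hat U$ equals $1+\hat\chi\hat Q$ minus $2g$ times the area measure on $\hat S$. Using $\int\hat Q\hat u=0$, we obtain
$$E(u)-E(\hat u)=\|e\|^2-4\int_{\hat S}g|u|+2\int\hat Q\hat\chi|u|.$$

Choose a maximal $1$-separated set $\{y_j\}_{j\ge1}\subset S$. Choose a uniformly Lipschitz partition of unity $\omega_j$ on $S$, with $\omega_j$ supported in $B(y_j,2)$ and $\int_S\omega_j\ge c$. Let $\zeta_j$ be $\omega_j\circ\pi$ times a fixed cutoff in $d_S$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\zeta_0=1-\sum_{j\ge1}\zeta_j$.

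Then $E(u)-E(\hat u)=\sum_{j\ge0}T_j$, where $T_0=\int\zeta_0(|\nabla e|^2+e^2)$ and, for $j\ge1$,
$$T_j=\int\zeta_j(|\nabla e|^2+e^2)-4\int_{\hat S}\zeta_jg|u|+R_j,\qquad R_j=2\sum_i\zeta_j(x_i)\hat a_i\int_{B_i}\hat\chi|u|.$$
By (6) and (7), the surface term is $O(\rho)$ and $R_j=O(\eta\rho)$.

Call the cell $j$ *rough* if some $y_k$ within distance $20$ of $y_j$ has $\|e\|^2_{H^1(B(y_k,10))}>C_2\rho$. For a large constant $C_2$, bounded overlap gives
$$\tfrac12T_0+\sum_{j\text{ rough}}T_j\ge\rho\,\#\{\text{rough cells}\}.\tag{9}$$

**Step 3: the other cells.** Suppose $j$ is not rough. Since $e$ is Lipschitz, $e=o(1)$ on $B(y_j,9)$. Let
$$Z_j=\{x:|d_S(x)|<3,\ \pi x\in B(y_j,3)\}.$$
For some $\gamma=o(1)$ with $\gamma\ge3\rho$, the function $u$ is nonzero and has constant signs $s_\pm$ on $Z_j\cap\{\pm d_S\ge\gamma\}$. Call the cell *signed* if $s_+=-s_-$, and *folded* otherwise.

On $Z_j$, let $s=s_\pm$ where $\pm\hat u>0$, and define
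$$p=p_j=u-s\hat U,\qquad\kappa=(su)_-,\qquad D_j=\int_{Z_j\cap\{|d_S|<1\}}|\nabla p|^2.$$
Since $|u|=su+2\kappa$, we have almost everywhere
$$|\nabla e|^2+e^2=|\nabla p|^2+p^2-4(\nabla\kappa\cdot\nabla\hat U+\kappa\hat U).$$
Integrate by parts on each side of $\hat S$. The two traces of $\kappa$ sum to $|u|-\frac12(s_++s_-)u$, so
$$T_j=\int\zeta_j(|\nabla p|^2+p^2)-2(s_++s_-)\int_{\hat S}\zeta_jgu+R_j-R_j',\tag{10}$$
where
$$R_j'=4\int\kappa\big[\zeta_j(1+\hat\chi\hat Q)-\nabla\zeta_j\cdot\nabla\hat U\big].$$

We need two estimates. On each normal line of $S$, measure the coordinate $z$ from $\hat S$, so that $\hat U\ge c|z|$.

First, suppose $\kappa>0$ at some point of the line. Then $u$ vanishes farther out on the same side, at some $z_0$ with $|z_0|\le2\gamma$. There $e\le-c|z_0|$, while $e(0)\ge0$. Cauchy–Schwarz gives $|z_0|\le C\int(\partial_ze)^2dz$. Hence $|\{\kappa>0\}|\le C\rho$. Off this set $|\nabla p|=|\nabla e|$ almost everywhere, and on it $|\nabla p|\le C$. Therefore
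$$D_j\le C\rho.\tag{11}$$

Second, let $Z_j'$ be the part of $Z_j$ over $B(y_j,5/2)$, and let $P_j=\int_{\hat S\cap Z'_j}p^2$. Since $\kappa\le(|p|-c|z|)_+$, inequality (1) with $a=2\gamma$ and $a=3\rho$ gives
$$\int_{Z'_j}\kappa\le C(P_j+\gamma D_j),\qquad\int_{Z'_j\cap\mathcal N}\kappa\le C(P_j+\rho D_j).\tag{12}$$
With (6), this yields $|R_j'|\le o(1)(D_j+P_j/\rho)$.

**Step 4: signed cells.** Here $p=u\mp\hat u$ has zero ball averages. The balls cover $\hat S$, so the trace and Poincaré inequalities give $P_j\le C\rho D_j$. Also $s\hat\chi$ is constant, so $\int_{B_i}\hat\chi|u|=2\int_{B_i}\hat\chi\kappa$. By (12), $|R_j|\le o(1)D_j$. Thus
$$T_j\ge\int\zeta_j(|\nabla p_j|^2+p_j^2)-o(1)D_j.\tag{13}$$

**Step 5: folded cells.** We may assume $s=1$. By (7), $P_j\le C\rho^2$, so both $R_j$ and $R'_j$ are $o(\rho)$.

Use the coordinates $y+z\mathbf n(y)$ with $y\in S$. In $\mathcal N$ their Jacobian is $1+o(1)$, and $\partial_z\hat U=\operatorname{sign}z+o(1)$ for $|z|>t$. Recall that $t=o(\rho)$. Then (7), (10) and (2) give
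$$T_j\ge\frac13\int\zeta_j|\nabla p|^2+\beta\rho\int_S\omega_j-4\int_S\omega_j(y)\,\mathbb E\,u(y+\rho\xi\mathbf n(y))\,dy-o(\rho).$$

The last integral equals $\int_S\omega_j\,(\phi_\rho*u)+o(\rho)$. Indeed, each of the two expressions integrates $u=O(\rho)$ over a set of volume $O(\rho)$ against a kernel
$$\rho^{-1}\big(\omega_j(\pi x)\varphi(d_S(x)/\rho)+o(1)\big),$$
where $\varphi$ is the density of $\xi$.

Every $y\in S$ is within $\rho/N$ of a point $x_i$, and $\phi_\rho*u$ vanishes at $x_i$. So
$$|\phi_\rho*u(y)|\le \frac{C_d}{N}\rho^{1-d}\int_{B(y,2\rho)}|\nabla u|.$$
Since $|\nabla u|\le|\nabla p|^2+3$, Fubini's theorem gives
$$\int_S\omega_j|\phi_\rho*u|\le\frac{C_d}N\Big(\int\zeta_j|\nabla p|^2+\rho\int_S\omega_j\Big)+o(\rho).$$
For $N\ge N_0(d)$ we conclude that
$$T_j\ge c\rho.\tag{14}$$

**Step 6: summation.** Let $j$ be signed. If all cells $k$ with $|y_k-y_j|\le5$ are signed, then $p_k=p_j$ on overlaps, and $D_j\le\sum_k\int\zeta_k|\nabla p_k|^2$ over these $k$. Otherwise use (11), and charge the error $o(\rho)$ in (13) to a neighboring cell that is not signed. Together with (9) and (14), this gives
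$$E(u)-E(\hat u)\ge\tfrac12T_0+\tfrac12\sum_{j\text{ signed}}\int\zeta_j(|\nabla p_j|^2+p_j^2)+c\rho\,\#\{\text{cells not signed}\}.\tag{15}$$

Suppose the left side is below $c\rho$. Then all cells are signed and $T_0\le2c\rho$. Hence $e=o(1)$ throughout $\Omega$, and $u$ has no zeros in $\{|d_S|>\gamma\}$.

On this set $\operatorname{sign}(u\hat u)$ is locally constant, and on each $Z_j$ it extends by the constant $s\hat\chi$. Since $\Omega$ is connected, it is constant, say $+1$. Then $p_j=u-\hat u$ for all $j$, and $e=\hat\chi(u-\hat u)$ on the support of $\zeta_0$. The right side of (15) equals $\frac12\|u-\hat u\|^2$.

This proves (8), and with it Theorem 1. ∎

## 7 Quadrature on random points

From now on $d\ge3$. For a signed measure $\nu$,
$$\|\phi*\nu\|_{-1}^2=\iint k(x-y)\,d\nu(x)\,d\nu(y),$$
where $k$ is the Newtonian kernel convolved twice with $\phi$. The kernel $k$ is continuous, and $0<k(x)\le C(1+|x|)^{2-d}$.

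### 7.1 The critical density

Let $\Pi$ be a Poisson process of intensity $\tau$ on $\square_L=[0,L)^m\times\{0\}$. A *rule* is a random measure $\mu=\sum_{x\in\Pi}q(x,\Pi)\delta_x$ with $q$ bounded and measurable. It is *unbiased* if $\mathbb E\mu$ is Lebesgue measure on $\square_L$. Define
$$\operatorname{Var}\mu=\mathbb E\|\phi*(\mu-\mathbb E\mu)\|_{-1}^2,\qquad J(\tau)=\inf\{L^{-m}\operatorname{Var}\mu:\ L>0,\ \mu\text{ unbiased}\}.$$

Variances of independent rules add, and $\sqrt{\operatorname{Var}}$ is a seminorm. The *Monte Carlo rule* $\tau^{-1}\sum f(x)\delta_x$ has mean density $f$ and variance $k(0)\tau^{-1}\int f^2$.

**Lemma 3.** *(a) The function $J$ is strictly decreasing, satisfies $0<J(\tau)\le k(0)/\tau$, and tends to infinity as $\tau\to0$.*

*(b) Every rule with $\mathbb E\mu(\square_L)=aL^m$ satisfies $\operatorname{Var}\mu\ge a^2J(\tau)L^m$.*

*Proof.* (a) The Monte Carlo rule gives the upper bound.

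For positivity, we may assume $L\ge5$ by placing independent copies of a rule side by side. Take disjoint subcubes of side $5$. Test $\phi*(\mu-\mathbb E\mu)$ against a sum of fixed nonnegative bumps of radius $1$, one at the center of each subcube that contains no points. Its squared norm is then at least a constant times the number of empty subcubes. Hence $J(\tau)\ge ce^{-5^m\tau}$.

A convex combination of unbiased rules on independent processes gives an unbiased rule on their union. To see this, take the conditional expectation given the union, which does not increase the variance. Therefore, for $0\le t\le1$ and positive integers $M$,
$$J(\tau+\tau')\le t^2J(\tau)+(1-t)^2k(0)/\tau',\qquad J(M\tau)\le J(\tau)/M.$$
The first inequality, with $t$ near $1$, gives strict decrease. The second gives the limit at zero.

(b) Place $M^m$ copies of the rule side by side. Average the result over all shifts of this grid by vectors in $\square_L$, using one process on $\square_{(M+1)L}$. The variance is at most $M^m\operatorname{Var}\mu$. The mean density is bounded uniformly in $M$ and equals $a$ on $[L,ML)^m$.

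A Monte Carlo rule of variance $O(M^{m-1})$ corrects the mean to $a$ everywhere. For $a\neq0$, divide by $a$ and let $M\to\infty$. ∎

Define
$$\tau_c=\inf\{\tau:J(\tau)<\alpha\}.$$
By Lemma 3, $0<\tau_c\le k(0)/\alpha$. Moreover $J(\tau)>\alpha$ for $\tau<\tau_c$, and $J(\tau)<\alpha$ for $\tau>\tau_c$.

For $d=3$ we have $k(0)=\frac1{4\pi}\cdot\frac65$. The distribution function of $\xi$ is $G(z)=\frac12+\frac34z-\frac14z^3$, so $\alpha=\int_{-1}^1G(1-G)=\frac9{35}$. This gives $\tau_c\le7/(6\pi)$.

### 7.2 Quadrature on the surface

Let $x_1,\dots,x_n$ be independent and uniform on $S$, with $nr^m=\tau|S|$. For $g\in C(S)$ and $K>0$, put
$$\mu_q=r^m\sum_iq_i\delta_{x_i},\qquad Y(g)=\min_{|q_i|\le K}\|\phi_r*(\mu_q-g\mathcal H)\|_*^2.$$
Below, constants may depend on all fixed data, and $o(1)$ refers to $r\to0$.

**Lemma 4.** *For every $\theta>0$ and every sufficiently large fixed $K$,*
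$$\mathbb P\Big(\Big|\frac{Y(g)}r-J(\tau)\int_Sg^2\Big|>\theta\Big)\to0.$$

*Proof.* **Step 1: concentration.** Keep $r$ fixed, and let $Y_l$ be the minimum using $l$ independent points. Let $\psi_l=A^{-1}\phi_r*(\mu_q-g\mathcal H)$ for the optimal $q$, so that $\|\psi_l\|^2=Y_l$.

We always have $Y_l\le C$. For $l\ge n/2$ and large $K$, Monte Carlo weights are admissible and give
$$\mathbb EY_l\le Cl^{-1}r^{2-d}\le Cr.$$
Convexity and the optimality of the first $l$ weights give
$$0\le Y_l-Y_{l+1}\le2Kr^m|\phi_r*\psi_l(x_{l+1})|.$$
By independence and the trace inequality, $\mathbb E(Y_l-Y_{l+1})^2\le Cr^{2m+1}$ for $l\ge n/2$.

The Efron–Stein inequality bounds the variance of $Y_n$ by $n\,\mathbb E(Y_{n-1}-Y_n)^2$ (Boucheron et al., 2013, Section 3.1). This is $O(r^{m+1})=o(r^2)$, since $m\ge2$. Replacing $n$ by a Poisson number of mean $n$ changes $\mathbb EY$ by at most
$$C\sqrt n\,r^{m+1/2}+Ce^{-cn}=o(r).$$
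It therefore suffices to estimate $\mathbb EY$ for a Poisson sample of intensity $\tau r^{-m}$.

**Step 2: patches.** Fix $L$. All but $o(1)$ of the area of $S$ can be covered by disjoint patches $\Theta_j(\square_L)$ with two properties. The map $\Theta_j$ multiplies area by exactly $r^m$. It also differs by $o(r)$ in $C^1$ from a similarity $R_j$ of $\mathbb R^d$ with ratio $r$.

To construct the patches, take small graph charts over tangent planes and make them area-preserving by reparametrizing one coordinate. Tile them by cubes, and let the charts shrink slowly as $r\to0$.

The sample in each patch pulls back to a Poisson process of intensity $\tau$. For a measure $\nu$ on $\square_L$, the squared norm of $\phi_r*(r^m\Theta_{j\#}\nu)$ is
$$r^d\big(\|\phi*\nu\|_{-1}^2+o(1)\,|\nu|(\square_L)^2\big).\tag{16}$$
This holds for both $\|\cdot\|_{-1}$ and $\|\cdot\|_*$, because near $S$ the Green function of $A$ is asymptotic to the Newtonian kernel at short distances.

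**Step 3: upper bound.** Choose an unbiased rule with variance at most $(J(\tau)+\theta')L^m$. On patch $j$, use it multiplied by a value $g_j$ of $g$ on that patch. Add the Monte Carlo rule for $g-\sum g_j\mathbf 1_{\Theta_j(\square_L)}$, a function that tends to zero in $L^2(S)$.

The total mean is exactly $g\mathcal H$. The weights are bounded independently of $r$, so they are admissible for large $K$. Independence and (16) give
$$\limsup_{r\to0}\ \mathbb EY/r\le(J(\tau)+\theta')\int_Sg^2.$$

**Step 4: cutting out the patches.** For the lower bound, let $q$ be optimal. Put $\nu=\mu_q-g\mathcal H$ and $\psi=A^{-1}\phi_r*\nu$.

Fix a small $\theta'>0$ and the box $O=(\theta',1-\theta')^m\times(-1,1)$. Choose $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$ and $a:=\int\zeta(y,0)\,dy\ge1-3m\theta'$. Let $O_j=R_j(LO)$, and let $\zeta_j$ be the transported cutoff. For small $r$, each $O_j$ projects into its own patch, so these boxes are disjoint.

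Let $\vartheta$ be the reciprocal of a large integer. The shells $\{\vartheta Lr/2<|d_S|<2Lr\}$ are disjoint for
$$L=(4/\vartheta)^l,\qquad1\le l\le1/\vartheta.$$
For each $r$, choose one of these finitely many values of $L$ whose shell carries expected Dirichlet energy of $\psi$ at most $\vartheta\,\mathbb EY$. The constants in the rest of the proof do not depend on $\vartheta$ or $L$.

The Poincaré inequality on $O\cap\{y_d>\frac12\}$, together with integration along vertical segments, gives
$$\inf_b\int_O(f-b)^2\le C\int_{O\cap\{|y_d|>\vartheta\}}|\nabla f|^2+C\vartheta\int_O|\nabla f|^2.$$
So, with $b_j$ the mean of $\psi$ over $O_j$,
$$\sum_j(Lr)^{-2}\,\mathbb E\|\psi-b_j\|^2_{L^2(O_j)}\le C\vartheta r.\tag{17}$$

For $v\in C_c^\infty(\mathbb R^d)$ we have
$$\int v\zeta_j\,(\phi_r*\nu)=\int\zeta_j\nabla\psi\cdot\nabla v-\int(\psi-b_j)\operatorname{div}(v\nabla\zeta_j)+\int\psi\zeta_jv.$$
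The Sobolev inequality gives $\|v\|_{L^2(O_j)}\le CLr\|\nabla v\|_{L^2}$. Hence
$$\|\zeta_j(\phi_r*\nu)\|_{-1}\le\|\nabla\psi\|_{L^2(O_j)}+\frac C{Lr}\|\psi-b_j\|_{L^2(O_j)}+CLr\|\psi\|_{L^2(O_j)}.$$

Next we move the cutoff inside the convolution. Pointwise,
$$|\phi_r*(\zeta_j\nu)-\zeta_j(\phi_r*\nu)|\le CL^{-1}\phi_r*(\mathbf 1_{O_j}|\nu|).$$
The weights are bounded and $\int_{\square_L}k(x-y)\,dy\le CL$. The expected squared $\|\cdot\|_{-1}$ norm of the right side is therefore at most $Cr^dL^{m-1}$. Summing over patches gives $Cr/L\le C\vartheta r$. The Newtonian kernel is positive, so the same bound holds for the left side. With (17) and the triangle inequality, for small $r$,
$$\Sigma:=\sum_j\mathbb E\|\phi_r*(\zeta_j\nu)\|_{-1}^2\le\big(\sqrt{\mathbb EY}+C\sqrt{\vartheta r}\big)^2.\tag{18}$$

**Step 5: lower bound.** Pull $r^{-m}\zeta_j\mu_q$ back to $\square_L$, and take its conditional expectation given the points in patch $j$. The result is a rule with expected mass $a_jL^m$, where
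$$a_j=ag_j+o(1)+(Lr)^{-m}\,\mathbb E\int\zeta_j\,d\nu.$$
By (16), Jensen's inequality and Lemma 3(b),
$$\Sigma\ge rJ(\tau)\sum_j(Lr)^ma_j^2-o(r).$$

Testing with a cutoff equal to $1$ on $O_j$ gives
$$\Big|\int\zeta_j\,d\nu\Big|^2\le C(Lr)^{d-2}\|\phi_r*(\zeta_j\nu)\|_{-1}^2.$$
Therefore $\sum_j(Lr)^m(a_j-ag_j)^2\le C\Sigma/(Lr)+o(1)\le C\vartheta+o(1)$.

Combine these bounds with (18). Let $r\to0$, then $\vartheta\to0$, and then $\theta'\to0$. This gives $\liminf\mathbb EY/r\ge J(\tau)\int_Sg^2$. ∎

## 8 The threshold

We prove Theorem 2. Since $h$ is fixed, we pass to the units of (3) and again call the radius $r$. This leaves $\tau$ unchanged. The loss is $E+\mathcal P$, where
$$\mathcal P(u)=2Kr^m\sum_i|\bar u_i|=\max_{|q_i|\le K}2\langle\phi_r*\mu_q,u\rangle,$$
and $K$ is proportional to $\lambda$ and independent of $n$.

The function $U$ is $C^1$ up to $S$ from each side, and $0<U<1$ off $S$. By Hopf's lemma its slopes $g_\pm$ away from $S$ are positive, and $U\ge c|d_S|$.

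A *pattern* $s$ assigns $\pm1$ to each component of $\Omega\setminus S$. There are finitely many patterns. Put $g_s=s_+g_++s_-g_-$, so that $A(sU)=s-g_s\mathcal H$. Let $F_s$ be the convex functional obtained from the loss by replacing $|u|$ with $su$ in $E$. For $u=sU+p$,
$$F_s(u)=E(U)+\|p\|^2-2\int_Sg_sp+\mathcal P(u),\qquad(E+\mathcal P)(u)=F_s(u)-4\int(su)_-.\tag{19}$$

**Step 1: choice of parameters.** Define
$$I(s)=(\alpha-J(\tau))\int_Sg_s^2=(\alpha-J(\tau))\int_S\big(g_+^2+g_-^2+2s_+s_-g_+g_-\big).$$
Since $\Omega$ is connected, the minimizers of $I$ are exactly $\pm\operatorname{sign}d_S$ if $\tau>\tau_c$, and exactly the constant patterns if $\tau<\tau_c$. Let $3\theta>0$ be the gap between the least value of $I$ and the next one.

Take $K$ so large that Lemma 4 applies with this $\theta$ to every $g_s$, and that $K\tau>\max(g_++g_-)$.

It suffices to show that every subsequence has a further subsequence along which the conclusion holds almost surely. We may therefore assume that, almost surely for large $n$,
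$$\Big|Y(g_s)/r-J(\tau)\int_Sg_s^2\Big|\le\theta\quad\text{for all }s.\tag{20}$$
We may also assume that, for all $f$ in a countable dense subset of $C(S)$, the weights $q_i=f(x_i)/\tau$ give $\phi_r*\mu_q\to f\mathcal H$ in $\|\cdot\|_*$. Taking the supremum over such $f$ with $|f|\le K\tau$ shows that
$$p_n\rightharpoonup p\text{ in }H^1\quad\Longrightarrow\quad\liminf\mathcal P(p_n)\ge2K\tau\int_S|p|.\tag{21}$$

**Step 2: the convex problems.** Fix $s$ and write $g=g_s$. By (19) and the minimax theorem,
$$\min F_s-E(U)=\max_{|q_i|\le K}\Big\{2\langle\phi_r*\mu_q,sU\rangle-\|\phi_r*\mu_q-g\mathcal H\|_*^2\Big\}.\tag{22}$$
First-order expansion of $U$ on each side gives, uniformly on $S$,
$$\phi_r*(sU)=\tfrac12r\beta g+o(r),\qquad\phi_r*\phi_r*(sU)=r\alpha g+o(r).$$

Let $v=A^{-1}(\phi_r*g\mathcal H-g\mathcal H)$. After reflection, convolution commutes with $A^{-1}$. Also $A^{-1}g\mathcal H=A^{-1}s-sU$, and $A^{-1}s\in C^1$. Hence $v=sU-\phi_r*(sU)+o(r)$ near $S$. On $S$ this gives
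$$v=-\tfrac12r\beta g+o(r),\qquad\phi_r*v=r(\tfrac12\beta-\alpha)g+o(r).$$
In particular,
$$\|\phi_r*g\mathcal H-g\mathcal H\|_*^2=r(\beta-\alpha)\int_Sg^2+o(r).\tag{23}$$

Write $\mu_q=g\mathcal H+\nu$, and note that $|\nu|(S)\le C$. Uniformly in $q$, the expression in braces in (22) equals
$$r\alpha\int_Sg^2+2r\alpha\int g\,d\nu-\|\phi_r*\nu\|_*^2+o(r).$$
By (20), both the maximizer in (22) and the minimizer defining $Y(g)$ have $\|\phi_r*\nu\|_*^2=O(r)$. For such $\nu$ we have $\int g\,d\nu\to0$, as one sees by approximating $g$ uniformly by smooth functions. We conclude that
$$\big|\min F_s-E(U)-rI(s)\big|\le\theta r+o(r).\tag{24}$$

**Step 3: leading order.** Let $u_n$ minimize the loss. Its loss is at most that of $U$, which is $E(U)+O(r)$. For every $u$,
$$E(u)=E(U)+\big\||u|-U\big\|^2-2\int_S(g_++g_-)|u|.$$
The sequence $u_n$ is bounded in $H^1$, so take a weakly convergent subsequence. Compactness of the trace, (21) and the choice of $K$ give $|u_n|\to U$ in $H^1$.

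The weak limit has modulus $U$, so it equals $sU$ for some pattern $s$. The norms converge as well, so $p_n=u_n-sU\to0$ strongly. It remains to show that $s$ minimizes $I$.

**Step 4: the nonconvex term is negligible.** We have $(su_n)_-\le(|p_n|-c|d_S|)_+$. Apply (1) on normal segments in $\{|d_S|\le\gamma\}$. Outside this set, bound the same function by $C_\gamma|p_n|^{2d/(d-2)}$ and use the Sobolev inequality. Since $\gamma$ is arbitrary,
$$\int(su_n)_-\le C\int_Sp_n^2+o(\|p_n\|^2).\tag{25}$$
From (19) and $\mathcal P(sU)=O(r)$ we get
$$\|p_n\|^2+\mathcal P(p_n)-2\int_Sg_sp_n\le Cr+4\int(su_n)_-.\tag{26}$$

Put $t_n=\|p_n\|+\sqrt r$, which tends to zero. The right side of (26) is $O(t_n^2)$. Divide by $t_n$ and use (21). Since $K\tau>\max|g_s|$, every weak limit of $p_n/t_n$ vanishes on $S$. Compactness of the trace and (25) now give $\int(su_n)_-=o(t_n^2)$.

By (20) and (23), the weights attaining $Y(g_s)$ show that
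$$\mathcal P(p_n)-2\int_Sg_sp_n\ge-C\sqrt r\,\|p_n\|.$$
So (26) yields $t_n^2=O(r)$, and hence $\int(su_n)_-=o(r)$.

**Step 5: conclusion.** The loss is at most $F_{s'}$ for every pattern $s'$. Therefore
$$\min F_s\le F_s(u_n)=(E+\mathcal P)(u_n)+o(r)\le\min F_{s'}+o(r).$$
By (24), $I(s)\le I(s')+2\theta$ for all $s'$. Thus $s$ minimizes $I$, and Step 1 identifies it.

Finally, on any compact subset of $\overline\Omega\setminus S$ we have $|Au_n|\le1$ for large $n$. Elliptic regularity makes the convergence locally uniform there. Since $0<U<1$ on that set, the log transforms converge as well. ∎
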